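# Lossless Tree Pruning for Sparse Signal Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree search algorithms for sparse recovery look for the $K$ columns that leave the smallest residual, and discard most paths on the way. We ask how many paths must be kept if this optimal candidate is to survive at every noise level. For an $M\times N$ Gaussian matrix with $M\ge C_0K\log N$, any $K$-sparse signal and any noise variance, we give a pruning rule that, with high probability, retains the optimum and keeps only $N^{O(1)}\exp(O(K^2\log^2N/M))$ paths. The search is thus subexponential in $K$ once $M\gg K\log^2N$. With two more logarithmic factors in the exponent, the rule becomes correct on every input. Under a conjecture on the spiked Wishart model, the exponent $K^2/M$ is optimal up to logarithms among always-correct algorithms when $N$ is a large power of $M$. We also determine, unconditionally, how deep the optimum lies in the correlation order when $M$ is below $K\log^2(N/K)$.

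## I. Introduction

Compressive sensing recovers a $K$-sparse vector $x\in\mathbb R^N$ from $M\le N$ noisy measurements $y=\Phi x+v$. Call a set $\Lambda$ of $K$ column indices a *candidate*, and let $r_\Lambda$ be the residual of the least squares fit of $y$ on these columns. Under Gaussian noise, maximum likelihood estimation amounts to finding the *optimal candidate*
$$\Lambda^*=\arg\min_{|\Lambda|=K}J(\Lambda),\qquad J(\Lambda)=\|r_\Lambda\|^2. \tag{1}$$
This problem is NP-hard [2], and exhaustive search evaluates $\binom NK$ candidates.

The matching pursuit with a tree pruning (TMP) of Lee, Kwon, Choi and Shim [1] attacks (1) by a greedy pre-selection followed by a tree search. Its authors point out that the safe pruning test of Viterbi and sphere decoding is unavailable, because the residual decreases along a path. They instead complete each path by thresholding and prune it if the completion fits poorly. This test can discard $\Lambda^*$.

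The noisy guarantees for TMP and multipath matching pursuit [3] assume that every nonzero coefficient is well above the noise. Some guarantees for pruned searches also assume that the pruning spares the right path [4]. The same kind of signal strength is needed for the exactness of local search [5] and Boolean relaxation [6]. Without it, $\Lambda^*$ need not be the support, and much less is known. Greedy selection has approximation guarantees [7], and branch-and-bound is exact but comes with no useful bound on its size [8]. The complexity analysis in [9] concerns finite alphabets. For pure noise and $K$ small relative to $M$, the optimal value is governed by the $K$ largest correlations [10].

The aim of this paper is to find the price of not losing $\Lambda^*$, particularly when $M\ll K^2$. We propose *anchored tree pruning* (ATP), which keeps the two stages of TMP and changes the pruning test. For Gaussian matrices we prove the following.

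- For every $K$-sparse signal and noise level, ATP returns $\Lambda^*$ with high probability and keeps $N^{O(1)}\exp(O(K^2\log^2N/M))$ paths (Theorem 3.7).
- A variant is *lossless*, meaning that it returns an optimal candidate on every input. Its typical cost is $N^{O(1)}\exp(O(K^2\log^4N/M))$ (Theorem 3.8).
- Any lossless algorithm solves a testing problem that is conjectured to be hard [15] (Theorem 4.1). Under that conjecture, the cost of lossless search is $\exp(K^{2-a+o(1)})$ for $M=K^a$ and $N=K^b$ with $1<a<2$ and $b\ge5a$.
- For pure noise and $K\log(N/K)\ll M\ll K\log^2(N/K)$, a search in order of correlation meets $\Lambda^*$ after $\exp((1+o(1))K^2\log^2(N/K)/M)$ candidates (Theorem 4.2).

To our knowledge, no subexponential bound for (1) was known for $M\ll K^2$ without a signal strength condition.

Several ingredients are borrowed. The exchange step and the error bound for its fixed points follow [11], [12]. Bounding a search tree by counting solutions of small reduced cost is an idea from random integer programming [13]. The block bound in the lossless variant is from [14]. Deriving hardness of certification from a testing problem follows [15], and negative spikes were used for regression with correlated columns in [16]. Our main new step is a change of measure that compares the scores of all possible anchors with a single vector having independent coordinates.

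Section II describes the algorithm and Section III analyzes it. Section IV gives the lower bounds, and Section V concludes.

## II. Anchored Tree Pruning

Throughout, we write
$$L=\log N,\qquad \omega=L+\frac{K^2L^2}{M},\qquad \eta=\sqrt{\frac\omega M},$$
so that
$$\eta\ge KL/M,\qquad \eta\ge\sqrt{L/M},\qquad KL\eta\le\omega. \tag{2}$$
A prime denotes transposition, and $u_D$ is the vector $u$ with its entries outside $D$ set to zero. The absolute constants $A$ and $B$ are fixed in Section III.

### A. Pre-selection: Choosing an Anchor

For a candidate $S$, let $b\in\mathbb R^N$ be the least squares estimate supported on $S$. Its *score vector* is
$$h=b+\Phi'r_S.$$
Thus $h_j$ is a fitted coefficient if $j\in S$, and a correlation with the residual otherwise. We call $S$ *stable* if
$$\max_{j\notin S}h_j^2\le(1+A\eta)\min_{i\in S}h_i^2. \tag{3}$$
The pre-selection starts from any candidate. While (3) fails, it exchanges the two indices attaining the extremes, provided that this lowers $J$. The final candidate is the *anchor*.

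### B. Tree Search with Pruning

Given the anchor $S$ and a slack $\gamma\ge0$, define the list
$$\mathcal L_\gamma(S)=\{\Lambda:\ \|h_{\Lambda\setminus S}\|^2\ge(1-\gamma)\|h_{S\setminus\Lambda}\|^2\}.$$
Give index $j$ the weight $(1-\gamma)h_j^2$ if $j\in S$, and $h_j^2$ otherwise. The list then consists of the candidates that weigh at least as much as $S$.

Sort the indices by decreasing weight. A path of depth $i$ is an increasing sequence of $i$ positions, and its noncausal set consists of the next $K-i$ positions. We prune the path if these positions do not exist or if the completed path is lighter than $S$.

Since weights are additive, this completion is the heaviest one. The leaves are therefore exactly $\mathcal L_\gamma(S)$, and at most $K|\mathcal L_\gamma(S)|$ paths survive. Table I summarizes the algorithm.

**Table I. The ATP algorithm**

| Step | Operation |
|---|---|
| Input | $y$, $\Phi$, $K$ |
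| Pre-selection | Compute the anchor $S$ and its scores $h$ |
| Tree search | Enumerate $\mathcal L_{B\eta}(S)$ |
| Output | The listed candidate with the smallest $J$ |

## III. Performance Analysis

In this section, $\Phi$ has independent $\mathcal N(0,1/M)$ entries, $x$ is any fixed vector with at most $K$ nonzero entries, and $v\sim\mathcal N(0,\sigma^2I)$ is independent of $\Phi$, with $\sigma>0$. We assume $N\ge2$ and
$$C_0KL\le M\le N.$$
ATP is invariant under scaling of $y$, so we take $\sigma=1$. The constant $C_0$ is chosen last, which makes $\eta$ as small and $N$ as large as needed. The letter $C$ denotes absolute constants that may change from line to line and do not depend on $B$, $C_0$ or the constant $C_3$ below. Running times count arithmetic operations.

**Definition 3.1.** Let $H=\Phi'\Phi-I$. The restricted isometry constant $\delta_k$ is the largest spectral norm of a $k\times k$ principal submatrix of $H$.

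We use two preliminary lemmas. For candidates $S$ and $\Lambda$, we always write $U=S\setminus\Lambda$ and $V=\Lambda\setminus S$.

**Lemma 3.2.** Let $h$ be the score vector of $S$, let $d=h_U-h_V$, and let $g$ be the subvector of $Hd$ indexed by $\Lambda$. If $\Phi_\Lambda$ has full column rank, then
$$J(\Lambda)-J(S)=\|h_U\|^2-\|h_V\|^2+d'Hd-g'(\Phi_\Lambda'\Phi_\Lambda)^{-1}g.$$

*Proof:* The vectors supported on $\Lambda$ are $b-d-f$ with $f$ supported on $\Lambda$. Since $\Phi'r_S=h_{S^c}$ and $f'h_{S^c}=-f'd$,
$$\|r_S+\Phi(d+f)\|^2=J(S)-2\|h_V\|^2+\|\Phi d\|^2+2f'Hd+\|\Phi f\|^2.$$
Minimize over $f$. ∎

**Lemma 3.3.** For an absolute constant $C_1\ge1$, the following event $\mathcal G$ has probability $1-O(N^{-2})$:

1. $\delta_k\le C_1\sqrt{kL/M}$ for all $k\le3K$;
2. $\|\Phi'v\|_\infty\le C_1\sqrt L$ and $\big|\|v\|^2-M\big|\le C_1\sqrt{ML}$;
3. $\|\Phi'r\|_\infty\ge N^{-5}\|r\|$ for all $r\in\mathbb R^M$.

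*Proof:* See Appendix A. ∎

We set $A=12C_1$.

### A. Recovery of the Optimal Candidate

We must show that the list is short and that it contains $\Lambda^*$. The anchor depends on the data, so we prove both facts for all stable candidates at once.

Define the normalized score vector
$$z^S=h_S+\sqrt{M/J(S)}\;h_{S^c}.$$
For a constant $C_2$, let $\mathcal R_S$ be the set of $z\in\mathbb R^N$ satisfying
$$\|z_S-x\|^2\le C_2KL, \tag{4}$$
$$\|z_D\|^2\le C_2L(|D|+K\eta)\quad\text{for all }D\subset S^c\text{ with }|D|\le K, \tag{5}$$
$$\max_{j\notin S}z_j^2\le(1+C_2\eta)\min_{i\in S}z_i^2. \tag{6}$$

**Lemma 3.4.** There is an absolute constant $C_2$ such that, on $\mathcal G$, every stable $S$ satisfies $|J(S)/M-1|\le C\eta$ and $z^S\in\mathcal R_S$. Moreover, on $\mathcal G$ the pre-selection reaches a stable candidate after at most $N^C\log(2+\|x\|)$ exchanges.

*Proof:* See Appendix B. ∎

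The next lemma transfers the problem to one Gaussian vector. We write $\mathbb E_z$ for expectation over $z\sim\mathcal N(x,I_N)$, a law that does not depend on $S$.

**Lemma 3.5.** For each candidate $S$ there is a law $Q_S$ of $(\Phi,y)$ under which $z^S\sim\mathcal N(x,I_N)$, with the following properties. For every $u\ne0$ and $\gamma\in[0,1]$,
$$Q_S\big(u'Hu\le-\gamma\|u\|^2\,\big|\,z^S=z\big)\le2e^{-M\gamma^2/4}. \tag{7}$$
For every event $\mathcal B$,
$$\mathbb P(\mathcal G,\ S\text{ stable},\ \mathcal B)\le e^{C\omega}\,\mathbb E_z\Big[\mathbf 1\{z\in\mathcal R_S\}\,Q_S(\mathcal B\mid z^S=z)^{1/4}\Big]. \tag{8}$$

*Proof:* See Appendix C. ∎

**Lemma 3.6.** Let $\Sigma(\gamma)$ be the sum of $e^{|V|}$ over all pairs $(S,\Lambda)$ with $z\in\mathcal R_S$ and $\|z_V\|^2\ge(1-\gamma)\|z_U\|^2$. For every $\gamma\ge\eta$,
$$\mathbb E_z\Sigma(\gamma)\le Ce^{CKL\gamma}.$$

*Proof:* See Appendix D. ∎

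On $\mathcal G$, if $S$ is stable and $\Lambda\in\mathcal L_\gamma(S)$, Lemma 3.4 gives $\|z^S_V\|^2\ge(1-\gamma-C\eta)\|z^S_U\|^2$. Take this inequality as $\mathcal B$ in (8) and sum over pairs. By Lemma 3.6, for every $\gamma\ge\eta$,
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{S\text{ stable}}\ \sum_{\Lambda\in\mathcal L_\gamma(S)}e^{|\Lambda\setminus S|}\Big]\le e^{C\omega+CKL\gamma}. \tag{9}$$

**Theorem 3.7 (Recovery at every noise level).** For suitable absolute constants $B$ and $C_0$, the following hold with probability at least $1-1/N$.

1. ATP returns $\Lambda^*$.
2. The pre-selection makes at most $N^{O(1)}\log(2+\|x\|/\sigma)$ exchanges.
3. The number of surviving paths is at most $N^{O(1)}\exp\big(O(K^2\log^2N/M)\big)$.
4. The anchor misses only $O(\omega)$ indices of $\Lambda^*$.

*Proof:* Item 2 is Lemma 3.4. Apply Markov's inequality to (9) with $\gamma=B\eta$. By (2), the double sum is at most $N^2e^{C(1+B)\omega}$ outside an event of probability $O(N^{-2})$. Once $B$ is fixed, this gives item 3. It also gives $|\Lambda\setminus S|=O(\omega)$ for every listed $\Lambda$, so item 4 follows from item 1.

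For item 1, suppose that $\mathcal G$ holds, $S$ is stable, $\Lambda\notin\mathcal L_{B\eta}(S)$ and $J(\Lambda)\le J(S)$. Write $z=z^S$ and
$$\gamma_h=1-\frac{\|h_V\|^2}{\|h_U\|^2}>B\eta,\qquad \gamma_z=1-\frac{\|z_V\|^2}{\|z_U\|^2},\qquad u=z_U-z_V.$$
The last term of Lemma 3.2 is at most $2\delta_{2K}^2\|d\|^2\le C\eta\|d\|^2$ in size. Since $\|d\|^2\le2\|h_U\|^2$, we obtain
$$d'Hd\le-(\gamma_h/2-C\eta)\|d\|^2.$$
By Lemma 3.4, $|\gamma_z-\gamma_h|\le C\eta$ and $\|u-d\|\le C\eta\|d\|$. For a large even integer $B$, it follows that
$$\gamma_z\ge B\eta/2\qquad\text{and}\qquad u'Hu\le-\gamma_z\|u\|^2/4.$$

Take this as the event $\mathcal B$ in (8). Both $u$ and $\gamma_z$ are functions of $z$, so (7) bounds its conditional probability by $2e^{-M\gamma_z^2/64}$. Sum over pairs $(S,\Lambda)$, grouped by the integer $k$ with $k\eta\le\gamma_z<(k+1)\eta$. The probability that $\mathcal G$ holds and such a pair exists is at most
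$$2e^{C\omega}\sum_{k\ge B/2}e^{-k^2\omega/256}\,\mathbb E_z\Sigma((k+1)\eta)\le\sum_{k\ge B/2}e^{Ck\omega-k^2\omega/256}.$$
For large $B$ this is at most $e^{-2\omega}\le N^{-2}$. Otherwise every candidate at least as good as the anchor is listed, including $\Lambda^*$. The total failure probability is $O(N^{-2})\le1/N$. ∎

For $M=cK\log N$ with $c\ge C_0$, the tree has $N^{O(1+K/c)}$ paths. Its size falls to $N^{O(1)}e^{o(K)}$ for $M\gg K\log^2N$, and to a polynomial for $M\ge K^2\log N$.

### B. Lossless Reconstruction

To exclude errors altogether, we compute the slack from the matrix. Let $\ell=\lceil C_3K^2L^3/M\rceil$ for a large absolute constant $C_3$. If $\ell\ge K$, lossless ATP searches exhaustively. Otherwise it computes the anchor $S$ and proceeds as follows.

1. Compute $\delta_{2\ell}$ and $\kappa=\max_{|D|\le\ell}\|H_{S,D}\|$ by enumeration. Upper bounds within a factor of two would serve equally well.
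2. If $\lceil2K/\ell\rceil\delta_{2\ell}>1/2$, search exhaustively and stop.
3. Evaluate every $\Lambda$ with $|\Lambda\setminus S|\le\ell$.
4. For each $m>\ell$, evaluate every $\Lambda\in\mathcal L_{\gamma_m}(S)$ with $|\Lambda\setminus S|=m$, where $\gamma_m=4\lceil2m/\ell\rceil(\delta_{2\ell}+\kappa^2)$.
5. Return the best evaluated candidate.

Step 4 uses the tree of Section II-B, choosing $K-m$ indices inside $S$ and then $m$ outside. A path is completed by the heaviest available indices of each part.

**Theorem 3.8 (Lossless pruning).** Lossless ATP returns an optimal candidate for every $(\Phi,y)$. In the Gaussian model, with probability at least $1-1/N$, its running time is at most
$$N^{O(1)}\Big[\exp\big(O(K^2\log^4N/M)\big)+\log(2+\|x\|/\sigma)\Big].$$

*Proof:* If $\ell\ge K$, exhaustive search costs $N^{O(\ell)}$, as required. Assume $\ell<K$ and that step 2 does not stop the algorithm.

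Let $|V|=m>\ell$ and $q=\lceil2m/\ell\rceil$. Splitting a set of size $2m$ into $q$ blocks of size at most $\ell$ gives
$$\delta_{2m}\le q\delta_{2\ell}\le1/2,\qquad \|(Hd)_S\|^2\le q\kappa^2\|d\|^2.$$
In particular, the case $m=K$ gives $\delta_{2K}\le1/2$. Since $\Lambda\subset S\cup V$, we have $\|g\|^2\le(q\kappa^2+q\delta_{2\ell}/2)\|d\|^2$. Lemma 3.2 yields
$$J(\Lambda)-J(S)\ge\|h_U\|^2-\|h_V\|^2-\tfrac12\gamma_m\|d\|^2.$$
The right side is positive if $\Lambda\notin\mathcal L_{\gamma_m}(S)$. Hence every skipped candidate is worse than $S$, which is evaluated.

For the running time, work on $\mathcal G$. Using $q\le3m/\ell$ and $\kappa\le\delta_{2K}$,
$$KL\gamma_m\le Cm\left(\sqrt{\frac{K^2L^3}{\ell M}}+\frac{K^2L^2}{\ell M}\right)\le\frac{Cm}{\sqrt{C_3}}.$$
For large $C_3$, the case $m=K$ shows that step 2 does not stop the algorithm. Apply (9) with the deterministic slack $\eta+Cm/(\sqrt{C_3}KL)\ge\gamma_m$. The expected number of candidates evaluated on $\mathcal G$ at distance $m$ is at most
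$$\exp\big(C\omega+Cm/\sqrt{C_3}-m\big)\le e^{C\omega}.$$
Sum over $m$ and apply Markov's inequality. Steps 1 and 3 cost $N^{O(\ell)}$, and Lemma 3.4 bounds the cost of the pre-selection. ∎

## IV. Lower Bounds and Discussions

Both bounds concern pure noise, $x=0$. Express $\sqrt M\Phi$ in an orthonormal basis whose first vector is $y/\|y\|$. Let $\zeta'$ be its first row and $\Psi$ the remaining $M-1$ rows. The Sherman–Morrison formula gives
$$\rho(\Lambda):=\frac{\|y\|^2}{J(\Lambda)}-1=\zeta_\Lambda'(\Psi_\Lambda'\Psi_\Lambda)^{-1}\zeta_\Lambda=\max_{\operatorname{supp}b\subset\Lambda}\frac{(\zeta'b)^2}{\|\Psi b\|^2}, \tag{10}$$
where $\zeta_\Lambda$ is read as a vector of length $K$. The optimal candidate maximizes $\rho$.

### A. Arbitrary Lossless Algorithms

Consider testing between two laws of an $(M-1)\times M$ matrix $X$. Under the *null* law, its entries are independent standard Gaussians. Under the *spiked* law, first draw $u\in\mathbb R^M$ with independent entries equal to $\pm(3K)^{-1/2}$ with probability $3K/(2M)$ each, and zero otherwise. Then draw the rows independently from $\mathcal N(0,I-\frac34uu')$, using $I$ if this matrix is not positive semidefinite.

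Ding, Kunisky, Wein and Bandeira prove that the likelihood ratio, projected onto polynomials of degree $o(K^2/M)$, has bounded norm [15, Theorem 2.3, with $\delta=1/3$ and $s=6K$]. Their low-degree conjecture [15, Conjecture 1.6] then predicts that every test with vanishing error needs time $\exp(K^2/(M\operatorname{polylog}M))$.

**Theorem 4.1.** Let $K\to\infty$, $K\log N=o(M)$ and $N\ge M^5$. Suppose that a lossless algorithm halts within time $\mathcal T$ on pure noise with probability $1-o(1)$. Then the null and spiked laws can be distinguished with vanishing error in time $\mathcal T+N^{O(1)}$.

*Proof:* Draw independent standard Gaussian vectors $y\in\mathbb R^M$ and $\zeta\in\mathbb R^N$. Form $\Psi$ by placing the columns of $X$ at the positions of the $M$ largest entries of $\zeta$, with fresh Gaussian columns elsewhere. Completing $y/\|y\|$ to an orthonormal basis then defines $\Phi$. Run the algorithm for time $\mathcal T$. Answer "null" exactly when it halts and its output has $\rho\le2.1KL/M$.

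Under the null law, $(\Phi,y)$ is a pure noise instance. With probability $1-o(1)$, we have $\|\zeta\|_\infty^2\le(2+o(1))L$ and $\|\Psi b\|^2\ge(1-o(1))M\|b\|^2$ for all $K$-sparse $b$. By (10), $\rho(\Lambda^*)\le(2+o(1))KL/M$.

Under the spiked law, with probability $1-o(1)$, the vector $u$ has at least $K$ positive entries. Let $\Lambda$ consist of $K$ corresponding columns. Given $u$, we have $\|\Psi\mathbf 1_\Lambda\|^2\sim\frac34K\chi^2_{M-1}$. Also, with probability $1-o(1)$, all $\zeta_j$ with $j\in\Lambda$ are positive and satisfy
$$\zeta_j^2\ge(2-o(1))\log(N/M)\ge(8/5-o(1))L.$$
Thus $\rho(\Lambda^*)\ge(32/15-o(1))KL/M$. Since the algorithm is lossless and $32/15>2.1$, the test answers "spiked" whether or not the algorithm halts. ∎

Take $M=K^a$ and $N=K^b$ with $1<a<2$ and $b\ge5a$. Under the conjecture, Theorems 3.8 and 4.1 determine the cost of lossless search as $\exp(K^{2-a+o(1)})$.

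### B. Search in the Order of Correlation

The next result needs no conjecture. It shows that the squared logarithm of Theorem 3.7 also appears in the position of $\Lambda^*$.

**Theorem 4.2.** Let $x=0$, $\lambda=\log(N/K)$ and $W=K^2\lambda^2/M$. Suppose that $K\lambda=o(M)$ and $M=o(K\lambda^2)$ as $N\to\infty$. Number the columns $\phi_j$ by decreasing $|\phi_j'y|$. With probability $1-o(1)$,
$$\sum_{j\in\Lambda^*}\log\frac jK=(1+o(1))W,$$
and $e^{(1+o(1))W}$ candidates $\Lambda$ satisfy $\|\Phi_\Lambda'y\|\ge\|\Phi_{\Lambda^*}'y\|$.

*Proof:* See Appendix E. ∎

In this range, a pre-selection of the most correlated columns needs at least $K\exp((1-o(1))K\lambda^2/M)$ of them to contain $\Lambda^*$. No fixed multiple of $K$ suffices. The theorem concerns this ordering only, and does not cover adaptive pre-selection.

## V. Conclusions

A thresholded completion can prune a search tree without losing the optimal candidate, provided that it is applied to additive scores measured from a stable anchor. For Gaussian matrices the resulting cost has exponent $K^2/M$ up to logarithms, for every sparse signal and noise level.

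The matching lower bound is conditional and applies to lossless algorithms with $N\ge M^5$. We do not know whether an algorithm that may occasionally err can beat Theorem 3.7. We have not optimized the constants or tested the algorithm numerically.

## Appendix A: Proof of Lemma 3.3

The singular values of an $M\times k$ standard Gaussian matrix lie within $\sqrt k+s$ of $\sqrt M$, except with probability $2e^{-s^2/2}$ [17]. Taking $s=\sqrt{8kL}$ and a union bound gives item 1.

Item 2 follows from chi-square and Gaussian tail bounds, since each $\phi_j'v$ is $\mathcal N(0,\|v\|^2/M)$ given $v$.

For item 3, consider the first $M$ columns. The distance from each to the span of the others is distributed as $|\mathcal N(0,1/M)|$. All these distances exceed $N^{-4}$ except with probability $M^{3/2}N^{-4}$. In that case every row of the inverse of this square matrix has norm at most $N^4$, so its least singular value is at least $M^{-1/2}N^{-4}$. Hence $\|\Phi'r\|_\infty\ge M^{-1}N^{-4}\|r\|$. ∎

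## Appendix B: Proof of Lemma 3.4

We may assume $A\eta\le1$ and $\delta_{3K}\le1/6$. Fix a candidate $T$ containing the support of $x$. Let $S$ be stable and put $\varepsilon=b-x$. Since $h-x=\Phi'v-H\varepsilon$,
$$\|(h-x)_D\|\le C_1\sqrt{|D|L}+\delta_{3K}\|\varepsilon\|\qquad(|D|\le K). \tag{11}$$

Let $s$ be the right side for $|D|=K$. Then $\|\varepsilon_S\|\le s$. Stability and $|T\setminus S|=|S\setminus T|$ give $\|h_{T\setminus S}\|\le\sqrt2\|h_{S\setminus T}\|\le\sqrt2s$, so $\|x_{T\setminus S}\|\le(1+\sqrt2)s$. Thus $\|\varepsilon\|\le3s$, which rearranges to $\|\varepsilon\|\le6C_1\sqrt{KL}$. This proves (4). It also gives
$$J(S)=\|v-\Phi\varepsilon\|^2=M+O(\sqrt{ML}+KL)=M(1+O(\eta)),$$
and (6) follows from (3).

For $D\subset T^c$ with $|D|\le K$, (11) and $\delta_{3K}^2\le C\eta$ give $\|h_D\|^2\le CL(|D|+K\eta)$. By stability, the energy of $h$ on a subset of $T\setminus S$ is at most twice its energy on an equally large subset of $S\setminus T$. Together these prove (5).

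Now suppose that $S$ is not stable, and let $i\in S$ and $j\notin S$ be the extreme indices. Since $\delta_2\le A\eta/8$, Lemma 3.2 shows that exchanging them changes $J$ by at most
$$(1+\delta_2)h_i^2-(1-\delta_2)h_j^2\le-\tfrac14A\eta h_j^2\le-\tfrac14A\eta N^{-10}J(S).$$
The pre-selection therefore stops only at a stable candidate, where $J\ge M/2$. It starts with $J\le\|y\|^2\le4\|x\|^2+4M$. The bound on the number of exchanges follows. ∎

## Appendix C: Proof of Lemma 3.5

Define $Q_S$ as follows. Draw independently the submatrix $\Phi_S$ with its usual law, a vector $z\sim\mathcal N(x,I_N)$, and vectors $\xi_j\sim\mathcal N(0,I_M/M)$ for $j\notin S$. Given these, draw a standard Gaussian vector $r$ in the orthogonal complement of the columns of $\Phi_S$. Put $\hat r=r/\|r\|$ and
$$y=\sum_{i\in S}z_i\phi_i+r,\qquad \phi_j=\frac{z_j\hat r}{\sqrt M}+(I-\hat r\hat r')\xi_j\quad(j\notin S).$$
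Then $r_S=r$ and $z^S=z$.

Fix $u$ and $\mu\ge0$, and condition on $z$. Projecting away from $r$ gives
$$\|\Phi u\|^2\ge\Big\|\Phi u_S+(I-\hat r\hat r')\sum_{j\notin S}u_j\xi_j\Big\|^2.$$
Let $\alpha_1=2\mu\|u_{S^c}\|^2/M$ and $\alpha_2=2\mu\|u_S\|^2/M$. Integrating first over the $\xi_j$ and then over $\Phi_S$,
$$\mathbb E_{Q_S}\big[e^{-\mu\|\Phi u\|^2}\mid z\big]\le(1+\alpha_1)^{-\frac{M-1}2}\Big(1+\frac{\alpha_2}{1+\alpha_1}\Big)^{-\frac M2}\le(1+\alpha_1+\alpha_2)^{-\frac{M-1}2}.$$
With $p=\mu\|u\|^2$, the inequality $\log(1+s)\ge s-s^2/2$ yields
$$\mathbb E_{Q_S}\big[e^{-\mu u'Hu}\mid z\big]\le e^{(p+p^2)/M}. \tag{12}$$
Markov's inequality with $p=M\gamma/2$ proves (7).

Next we compute the likelihood ratio. Put $G=\Phi_S'\Phi_S$ and $\varepsilon=z_S-x$. Under $Q_S$, the density of $y$ given $\Phi_S$ is
$$(2\pi)^{-M/2}(\det G)^{-1/2}\exp\big(-\tfrac12\|\varepsilon_S\|^2-\tfrac12\|r\|^2\big).$$
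Given $(\Phi_S,y)$, the other columns are independent. Column $j$ has density $\exp(x_jz_j-x_j^2/2)$ relative to $\mathcal N(0,I/M)$.

Under $\mathbb P$, the density of $y$ given $\Phi$ is $(2\pi)^{-M/2}\exp(-\frac12\|r+\Phi\varepsilon\|^2)$, where
$$\|r+\Phi\varepsilon\|^2=\|r\|^2-2x'h_{S^c}+\|\Phi\varepsilon\|^2.$$
Dividing the joint densities gives
$$\frac{d\mathbb P}{dQ_S}=\sqrt{\det G}\;\exp\big(-\tfrac12\varepsilon'H\varepsilon+x'(h-z)\big).$$

On $\mathcal G$ with $S$ stable, Lemma 3.4 gives $z\in\mathcal R_S$. With $T$ as in Appendix B, it also gives
$$|x'(h-z)|\le C\eta\|x_{T\setminus S}\|\,\|z_{T\setminus S}\|\le C\eta KL\le C\omega.$$
Conditionally on $z$, apply Hölder's inequality with exponents $2,4,4$ to the factors $\sqrt{\det G}$, $e^{-\varepsilon'H\varepsilon/2}$ and $\mathbf 1_{\mathcal B}$. The matrix $G$ is independent of $z$, and $\mathbb E\det G=\prod_{i=0}^{K-1}(1-i/M)\le1$. By (4) and (12), the conditional mean of $e^{-2\varepsilon'H\varepsilon}$ is at most $e^{C\omega}$ for $z\in\mathcal R_S$. This proves (8). ∎

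## Appendix D: Proof of Lemma 3.6

For $\gamma\ge1/2$, the bound $\Sigma(\gamma)\le e^KN^{2K}$ suffices. Assume $\eta\le\gamma<1/2$ and $C_2\eta\le1$.

Put $a_j=z_j^2/2+|z_j|$ and $a(D)=\sum_{j\in D}a_j$. Let $S_0$ index the $K$ largest $a_j$, and define
$$\Delta(S)=a(S_0)-a(S),\qquad m(S)=|S\setminus S_0|.$$

*Step 1: Counted pairs have small deficit.* Take a pair counted by $\Sigma(\gamma)$, and match the indices $i\in U$ with the indices $j\in V$ in any way. The differences $z_i^2-z_j^2$ sum to at most $2\gamma\|z_V\|^2$. By (6), each is at least $-C_2\eta z_j^2$. Their positive parts therefore sum to at most $C\gamma\|z_V\|^2$.

Also by (6), $|z_i|\ge\|z_V\|_\infty/2$. Hence
$$\sum(|z_i|-|z_j|)_+\le\sum\frac{(z_i^2-z_j^2)_+}{|z_i|}\le C\gamma\|z_V\|_1.$$
It follows that $a(S)-a(\Lambda)\le C\gamma\,a(V)$. In addition, (6) directly gives $\Delta(S)\le C_2\eta\,a(S_0\setminus S)$.

Now use $a_j\le z_j^2+1/2$ and (5). For $t=C\gamma L\ge\eta$ with a suitable $C$,
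$$\Delta(S)\le t(m(S)+K\eta),\qquad \Delta(\Lambda)-\Delta(S)\le t(|V|+K\eta).$$
Since $|V|\le m(S)+m(\Lambda)$, we conclude that
$$\Delta(S)+\Delta(\Lambda)\le3t\big(m(S)+m(\Lambda)+K\eta\big). \tag{13}$$

*Step 2: A product bound.* Let $a_{(1)}>\dots>a_{(N)}$ be the order statistics and put $c_j=|a_j-a_{(K+1)}|$. Then $\Delta(S)=\sum_{j\in S\triangle S_0}c_j$ and $|S\triangle S_0|=2m(S)$. With $\beta=141+1/t$, inequality (13) gives
$$\begin{aligned}\Sigma(\gamma)&\le e^{3\beta tK\eta}\Big(\sum_Se^{(1+3\beta t)m(S)-\beta\Delta(S)}\Big)^2\\&\le e^{CKt}\prod_j\big(1+e^{2-\beta c_j}\big)^2\le e^{CKt}\prod_j\big(1+70e^{-\beta c_j}\big).\end{aligned}$$

*Step 3: Comparison with exponential spacings.* The density of $|z_j|$ relative to the half-normal density is proportional to $\cosh(x_js)$, which is nondecreasing for $s\ge0$. Its hazard rate is therefore at most the half-normal hazard rate, which is at most $s+1$. So $a_j$ has hazard rate at most $1$, whatever $x_j$ is.

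Condition on the values and indices of the $N-i$ smallest $a_j$. The other $i$ variables are independent and conditioned to exceed $a_{(i+1)}$. Thus $a_{(i)}-a_{(i+1)}>s$ with conditional probability at least $e^{-is}$. Coupling successively from the bottom, the spacings dominate independent exponential variables of rates $i$.

By Rényi's representation, these exponential variables may be taken to be $\log(\Gamma_{i+1}/\Gamma_i)$, where $\Gamma_1<\Gamma_2<\cdots$ is a unit rate Poisson process. The index of rank $i$ then has $c_j\ge|\log(\Gamma_i/\Gamma_{K+1})|$.

Given $\Gamma_{K+1}$, the earlier points are $K$ independent uniform points and the later ones form a Poisson process. Therefore
$$\begin{aligned}\mathbb E_z\prod_j\big(1+70e^{-\beta c_j}\big)&\le71\Big(1+\frac{70}{\beta+1}\Big)^K\,\mathbb E\exp\Big(\frac{70\,\Gamma_{K+1}}{\beta-1}\Big)\\&=71\Big(1+\frac{70}{\beta+1}\Big)^K\Big(1-\frac{70}{\beta-1}\Big)^{-K-1}.\end{aligned}$$
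Since $70/(\beta-1)\le\min\{1/2,70t\}$, this is at most $71e^{CKt}$. ∎

## Appendix E: Proof of Theorem 4.2

Put $\tau=W/K$. The assumptions give $\tau\to\infty$, $\tau=o(\lambda)$ and $W=o(M)$. After changing column signs, $\zeta_1\ge\dots\ge\zeta_N\ge0$, and $\Psi$ is standard Gaussian and independent of $\zeta$. Define
$$I(\Lambda)=\sum_{j\in\Lambda}\max\{0,\log(j/K)\}.$$
This differs from the sum in the theorem by at most $K=o(W)$. The estimates below hold uniformly in $\Lambda$ with probability $1-o(1)$.

*Step 1: Energy and rank.* Let $\pi(s)=\mathbb P(|\mathcal N(0,1)|>s)$, and define $\theta$ by $\pi(\theta)=K/N$. Then $\theta^2\sim2\lambda$. The numbers $\pi(\zeta_j)$ are uniform order statistics, distributed as $\Gamma_j/\Gamma_{N+1}$. By the strong law of large numbers, $\max_j|\log(N\pi(\zeta_j)/j)|$ is bounded in probability.

We have $-\log\pi(s)=s^2/2+\log(1+s)+O(1)$. Also, $|\log\frac{1+\theta}{1+s}|\le o(1)|\theta^2-s^2|$ uniformly for $s\ge0$. Hence, uniformly in $j$,
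$$\tfrac12(\theta^2-\zeta_j^2)=(1+o(1))\log(j/K)+O_{\mathbb P}(1). \tag{14}$$
Summing gives
$$\tfrac12\|\zeta_\Lambda\|^2=\tfrac12K\theta^2-I(\Lambda)+o(I(\Lambda)+W). \tag{15}$$

*Step 2: Counting.* For $\beta=1+1/\tau$,
$$\sum_\Lambda e^{-\beta I(\Lambda)}\le\frac{(K+K\tau)^K}{K!}\le(e(1+\tau))^K=e^{o(W)}. \tag{16}$$
For fixed $c>0$, the number of candidates with $I(\Lambda)\le cW$ is therefore at most $e^{(c+o(1))W}$. Candidates among the first $K\lfloor e^{c\tau}\rfloor$ columns give the matching lower bound.

*Step 3: An upper bound on the fit.* We use the Laurent–Massart inequality [18]. For independent standard Gaussians $g_i$ and weights $w_i\ge0$,
$$\mathbb P\Big(\sum_iw_i(g_i^2-1)\le-2\|w\|\sqrt s\Big)\le e^{-s}. \tag{17}$$
By (10) and the standard inverse Wishart identity, $X_\Lambda=\|\zeta_\Lambda\|^2/\rho(\Lambda)$ is $\chi^2_{M-K}$. Put $s_\Lambda=\beta I(\Lambda)+2K\log(e(1+\tau))$, which is $o(M)$. By (16), (17) and a union bound, $X_\Lambda\ge M-K-2\sqrt{Ms_\Lambda}$ for all $\Lambda$.

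Define $F(\Lambda)=K\lambda\log\big(M\rho(\Lambda)/(K\theta^2)\big)$. Using (15) and $K\lambda=\sqrt{MW}$,
$$F(\Lambda)\le W-\big(\sqrt{I(\Lambda)}-\sqrt W\big)^2+o(I(\Lambda)+W). \tag{18}$$

*Step 4: A candidate attaining the bound.* We combine the second moment method with concentration, as in [19]. A second moment analysis of pure noise with binary coefficients appears in [20].

Let $n=\lfloor e^\tau\rfloor$, $s=K\log n\sim W$ and $k=M-1$. Split the first $Kn$ columns into $K$ groups of size $n$. Consider the $e^s$ candidates that take one column from each group, and put $Y_\Lambda=\|\Psi\mathbf 1_\Lambda\|^2/K\sim\chi^2_k$.

Let $Z$ count those with $Y_\Lambda\le k-2\sqrt{ks}$. Since $1\ll s\ll k$, Cramér's moderate deviation theorem gives each such event probability $e^{-s+o(s)}$. Thus $\mathbb EZ=e^{o(W)}$.

If two of these candidates share $qK$ columns, the sum of their $Y$ values is distributed as $(1+q)\chi^2_k+(1-q)\tilde\chi^2_k$ with independent terms. By (17), both are counted with probability at most
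$$e^{-2s/(1+q^2)}\le e^{-(2-q)s}.$$
There are at most $\binom K{qK}e^{(2-q)s}$ such pairs. Hence $\mathbb EZ^2\le2^K$ and $\mathbb P(Z>0)\ge e^{-o(W)}$.

The function $\min_\Lambda\sqrt{Y_\Lambda}$ is $1$-Lipschitz in $\Psi$, and it is at most $\sqrt k-\sqrt s$ when $Z>0$. By Gaussian concentration, it is at most $\sqrt M-(1-o(1))\sqrt W$ with probability $1-o(1)$. For the minimizing candidate, (10) gives $\rho(\Lambda)\ge K\zeta_{Kn}^2/Y_\Lambda$. By (14), $\zeta_{Kn}^2=\theta^2-(2+o(1))\tau$. Therefore $F(\Lambda)\ge W-o(W)$.

Since $\Lambda^*$ maximizes $F$, (18) forces $I(\Lambda^*)=(1+o(1))W$. This is the first claim. By (15), for each fixed $\epsilon>0$, candidates with $I\le(1-\epsilon)W$ have more correlation energy than $\Lambda^*$, and those with $I\ge(1+\epsilon)W$ have less. Step 2 gives the second claim. ∎
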